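# Hide, Freeze, Repeat: Myopic Particle Filters Need Superpolylogarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter guided by a process reward model (PRM) must discard partial generations before it knows how they will eventually be scored. Golowich et al. (2026a) showed that this forces $\Omega(\log H/\log\log H)$ particles at horizon $H$ when the PRM is accurate up to a constant factor, whereas their algorithms use $\widetilde O(H)$. We show that no polylogarithmic number suffices. Under their hypotheses, every myopic filter needs
$$\exp\Big(\Omega\big((\log H/\log\log H)^{1/3}\big)\Big)$$
particles. A bound of the same form, with a smaller exponent, holds for every accuracy factor greater than one. The bounds apply to the expected number of particles per step, allow unlimited PRM evaluations, and persist under $H^{1-\varepsilon}$ steps of lookahead. In our construction, a pending reward is carried by a rare set of prefixes but paid for by all the others, so the same PRM error can be reused at many time scales.

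## 1 Introduction

Sequential Monte Carlo (SMC) steers a language model by extending several partial generations in parallel and pruning them according to a PRM (Lew et al., 2023; Puri et al., 2025). Pruning is irreversible, so errors in the PRM can compound along the generation. Extra particles are the filter's protection against this.

Golowich et al. (2026a) studied how much protection is needed when the PRM is within a constant factor of the true value function. They proved that $\widetilde O(H)$ particles suffice (their Theorem 3.6). They also proved that any *myopic* filter, meaning one that prunes without consulting scores of longer prefixes, needs $\Omega(\log H/\log\log H)$ particles (their Theorem 3.9). They left the gap open and asked whether lookahead helps. Their lower bound leaves room for an attractive possibility:

> *Can a better pruning rule, perhaps with some lookahead, sample accurately using only polylogarithmically many particles?*

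We prove that it cannot.

### 1.1 Setting: Pruning with a Constant-Factor Process Reward Model

A reference model $\pi_{\rm ref}$ and a terminal reward $r^\star$ define the target $\pi^\star\propto\pi_{\rm ref}\,r^\star$. The value $V^\star(y)$ of a prefix $y$ is its expected terminal reward under $\pi_{\rm ref}$. The filter sees a PRM $\widehat V$ within a factor $C_\infty$ of $V^\star$.

As in Golowich et al. (2026a), a myopic filter at step $h$ may read $\widehat V$ on *all* prefixes of length at most $h$, and may compute without limit. It is charged only for the prefixes it keeps. The model therefore isolates the cost of committing early.

### 1.2 Theoretical Contributions

**Contribution I: A superpolylogarithmic lower bound.**

**Theorem 1.1 (Corollary of Theorem 3.1).** *Let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$ and let $C_\infty=2$. Any myopic filter with total variation error at most $1/2$ on all such instances needs $\exp(\Omega((\log H/\log\log H)^{1/3}))$ particles.*

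The earlier lower bound uses the same reference model and $C_\infty=e^3$, so Theorem 1.1 strengthens it directly.

**Contribution II: Three relaxations that do not help.** The bound stays superpolylogarithmic if the PRM is accurate to within one percent, if the filter reads the PRM $H^{0.99}$ steps ahead, and if it is charged only for its expected number of particles per step. All three can be granted at once. In particular, no such filter has total work $H\cdot\mathrm{polylog}(H)$.

**Contribution III: Reusing PRM error.** In the earlier construction, each level of recursion adds one particle and consumes its own share of the permitted error. In ours, each level *multiplies* the cost, and the logarithm of the cost grows much faster than the logarithm of the error.

**Roadmap.** Section 2 defines the model. Section 3 states the main theorem and explains the construction. Appendix A discusses earlier work, and Appendices B and C contain the proof.

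## 2 Preliminaries

Throughout, $\pi_{\rm ref}$ is uniform on $\{0,1\}^H$ and $r^\star$ is positive. The action-level coverage condition of Golowich et al. (2026a) then holds automatically with $C_{\rm act}=2$. An instance is **$C_\infty$-accurate** if $\widehat V=r^\star$ on complete strings and
$$C_\infty^{-1}\le V^\star(y)/\widehat V(y)\le C_\infty\qquad\text{for every prefix }y.$$

**Definition 2.1.** A *particle filter with lookahead $\Lambda$* generates random sets $S_h\subseteq\{0,1\}^h$ for $0\le h\le H$ and outputs a member of $S_H$, subject to two conditions.

1. Each member of $S_h$ extends a member of $S_{h-1}$.
2. The law of $(S_0,\dots,S_h)$ depends only on the values of $\widehat V$ at prefixes of length at most $h+\Lambda$.

The case $\Lambda=0$ is the myopic model of Golowich et al. (2026a, Definition F.1). We count repeated particles only once, which makes a lower bound stronger. We write $\nu$ for the law of the output.

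## 3 Limits of Particle Filtering

### 3.1 Main Theorem

**Theorem 3.1.** *Fix an integer $D\ge1$, a constant $C_\infty>\sqrt{(2D+1)/(2D-1)}$, and $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $H$. Set*
$$N(H)=\exp\Big(c\,(\log H/\log\log H)^{1/(D+2)}\Big),$$
*and consider any particle filter with lookahead at most $H^{1-\varepsilon}$.*

*(a) If the filter always keeps at most $N(H)$ particles, then there are a $C_\infty$-accurate instance and an event $\mathcal E$ with*
$$\pi^\star(\mathcal E)\ge1-e^{-H^c}\qquad\text{and}\qquad\nu(\mathcal E)\le e^{-H^c}.$$

*(b) If $D_{\rm TV}(\nu,\pi^\star)\le1/2$ on every $C_\infty$-accurate instance, then on some such instance*
$$\sum_{h=1}^H\mathbb E|S_h|\ge H\cdot N(H).$$

Taking $D=1$ gives exponent $1/3$ for every $C_\infty>\sqrt3$. For $C_\infty=1+\delta$ with small $\delta$, taking $D=\lceil1/\delta\rceil$ gives exponent $\Omega(\delta)$.

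### 3.2 Intuition

This subsection is informal and describes the case $D=1$.

**Delay.** Suppose an early symbol $x\in\{\pm1\}$ is rewarded much later by a factor $1+\sigma\xi x$, where $\xi$ is an unknown sign. The filter must keep both values of $x$ with probability about $\sigma$. If the wait is filled with many copies of a hard instance, both branches must pay for those copies, and the cost grows by a factor $1+\Omega(\sigma)$. The PRM error grows at the same rate, however. Nesting this construction gains only a constant factor in the average cost.

**Freeze.** Instead, apply a large reward $1+\gamma\xi x$ to a $\sigma$-fraction of the prefixes, and switch off the inner instances on those prefixes. We call them *frozen*. No prefix now carries both an inner and an outer error.

Frozen prefixes are cheap to keep, which saves the filter a $\sigma$-fraction of its cost. Ideally, it would hedge by keeping one frozen prefix of each sign. If it cannot arrange this, it must shift probability indirectly: between frozen and unfrozen prefixes of the same sign, and between unfrozen prefixes of opposite signs. That costs an extra $2\gamma\sigma$, which exceeds the saving when $\gamma>1/2$.

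**Hide.** To block the ideal hedge, we use an alphabet of size $R$ and select the frozen prefixes in two steps, each passed with probability about $1/R$. Thus $\sigma\approx R^{-2}$. The first step is a test at an unpredictable time, concerning a symbol that was written one inner instance earlier. Staying ready for this test with both signs in hand costs at least as much as the indirect hedge.

**Repeat.** While waiting for the test, prefixes carry an outer error of order $R^{-2}$. We fill this period with an instance built up to $R$ levels earlier. During the tested instance the outer error is of order $R^{-1}$, so there we go back up to $R^2$ levels. The error then accumulates at rate $O(R^{-3})$ per level, while the cost grows by a factor $1+\Omega(R^{-2})$ per level. After $\Theta(R^3)$ levels, the cost is $e^{\Omega(R)}$ and the horizon is $R^{O(R^3)}$.

With $D$ successive tests, the indirect hedge costs $2D\gamma\sigma$. This allows $\gamma$, and hence the PRM error, to be small.

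## 4 Discussion

A constant-factor PRM does not permit polylogarithmic particle filtering, however the particles are selected. Three questions are not settled here.

- We prove no matching upper bound and do not claim that the exponent $1/3$ is optimal.
- Our exponent tends to zero as $C_\infty\to1$. Is this dependence necessary?
- The hard instances have errors on many widely separated time scales. Which natural conditions on a trained PRM exclude this behavior?

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026a.
- N. Golowich, A. Moitra, and D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026b.
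- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- A. K. Lew, Z.-X. Tan, G. Grand, and V. K. Mansinghka. Sequential Monte Carlo steering of large language models using probabilistic programs. arXiv:2306.03081, 2023.
- I. Puri, S. Sudalairaj, G. Xu, K. Xu, and A. Srivastava. A probabilistic inference approach to inference-time scaling of LLMs using particle-based Monte Carlo methods. arXiv:2502.01618, 2025.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## Appendix A. Comparison with Prior Work

**Myopic lower bounds.** The closest result is Theorem 3.9 of Golowich et al. (2026a). It shows that $\log H/(4\log\log H)$ particles cannot give probability $H^{-1/5}$ to every event of target mass at least $1/2$. We borrow two ideas from its proof: placing a smaller hard instance between a choice and its reward, and amplifying by repetition. The use of a delayed value function goes back to Rohatgi et al. (2025, Example 3.2). The new ingredients are freezing, the hidden tests, the use of much earlier recursion levels, and a score that bounds expected cost.

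**Query lower bounds.** Golowich et al. (2026b) show that sampling from an approximate value oracle requires nearly quadratically many queries. For a filter that evaluates the PRM only on children of its own particles, this gives a larger particle bound than ours. It does not constrain the model of Definition 2.1, where queries are free. Our proof even gives the filter the random choices that generate the PRM, as they are made.

**Local error conditions.** Zhu and Lu (2026) prove exponential lower bounds when only the one-step Bellman error is bounded by a constant. That assumption does not keep $V^\star/\widehat V$ bounded as the horizon grows.

## Appendix B. Technical Tools

We use one outside result.

**Lemma B.1 (Hoeffding, 1963; Azuma, 1967).** *Let $Y_1,\dots,Y_J$ be adapted to a filtration $(\mathcal F_j)$ and take values in an interval of length $\rho$. For $t>0$,*
$$\mathbb P\Big(\frac1J\sum_{j=1}^J\big(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]\big)\ge t\Big)\le e^{-2Jt^2/\rho^2}.$$
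*The same bound holds for the lower tail.*

## Appendix C. Proof of Theorem 3.1

We work over the alphabet $[R]$ until Section C.5, where we return to bits.

### C.1 Specialized Setting and Inductive Statement

**Parameters.** Fix $D\ge1$, $\gamma\in(1/(2D),1)$ and $b\in(0,1]$. Let $\theta$ be the largest power of $1/2$ that is at most $1/(16D+8)$. Let $R$ be a sufficiently large power of two. Asymptotic notation refers to $R\to\infty$ with $D,\gamma,b$ fixed. Set
$$\sigma=R^{-(D+1)},\quad M=R^{D+2},\quad Q=\theta MR,\quad J=R^{3D+6},\quad\eta=e^{-R^{D+3}},$$
$$\lambda=\frac{(2D\gamma-1)\,\sigma}{10^D(10+4D/\theta)},\qquad k=\Big\lfloor\frac{bR^{D+2}}{4D+4}\Big\rfloor.$$
The length, cost and error at level $n$ are
$$L_n=2\big(J(Q+2)\big)^n,\qquad A_n=e^{\lambda n},\qquad b_n=2\sum_{d=1}^{D+1}\Big\lceil\frac n{R^d}\Big\rceil R^{d-D-2}.$$
These choices give $\lambda=\Theta(\sigma)$, $\lambda\le\sigma/2$, and
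$$\log L_k=\Theta(R^{D+2}\log R),\qquad A_k=e^{\Theta(R)},\qquad b_k\le b.\tag{1}$$
Each of $1/M$, $1/Q$ and $L_k\eta$ is $o(\lambda)$.

**Gadgets.** Instances are generated from independent, finite-valued *seeds* $\omega_{j,h}$, indexed by a level $j\ge1$ and a time $h\ge1$. The law of a seed depends only on its level. A *level-$n$ gadget* is built from seeds of level at most $n$ and has two parts.

- Positive weights $V_h$ on $[R]^h$, for $0\le h\le L_n$. Each has uniform average $1$ and is determined by seeds with times **less than** $h$. We write $\mu_h$ for the law with density $V_h$ relative to the uniform law.
- A *success set* $F\subseteq[R]^{L_n}$, determined by seeds with times at most $L_n$.

The *copy* of a gadget on an interval $(a,a+L_n]$ uses the seeds shifted by $a$. Copies on disjoint intervals are independent. Overlapping copies may share seeds. We write $\langle V_t\mid y\rangle$ for the uniform average of $V_t$ over extensions of $y$.

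**Beams.** A *beam* is a sequence of possibly empty sets $S_h\subseteq[R]^h$ in which each member of $S_h$ extends a member of $S_{h-1}$. The set $S_h$ must be determined by independent private randomness and by seeds, of any level, with times less than $h$.

**Proposition C.1.** *For each $0\le n\le k$ there is a level-$n$ gadget $G_n$ with three properties.*

**(A) Accuracy.** *For all seeds, all $h\le t\le L_n$, and all $y\in[R]^h$,*
$$\frac{\langle V_t\mid y\rangle}{V_h(y)}\in I(b_n),\qquad\text{where }I(z):=\big[(1-\gamma)e^{-z},\,(1+\gamma)e^{z}\big].$$

**(T) Typicality.** $\mathbb E\,\mu_{L_n}(F)\ge1-\eta$.

**(C) Cost.** *Every beam satisfies*
$$\mathbb E\sum_{h=1}^{L_n}|S_h|\ge A_nL_n\big(\mathbb P(S_{L_n}\cap F\ne\varnothing)-\eta\big).$$

**Restricting a beam.** We will repeatedly apply (C) to a copy on $(a,a+L_n]$ inside a longer instance. Keep the members of a beam whose first $a$ symbols lie in a set determined by seeds with times at most $a$, and delete those symbols. We may also require a prescribed first remaining symbol. The result is a beam for the copy. This remains true after conditioning on seeds with times at most $a$ or levels above $n$. Restrictions to disjoint classes of prefixes have total size at most that of the original beam.

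### C.2 Formal Construction

**Base case.** Let $G_0$ have $V_h\equiv1$ and $F=[R]^2$. Properties (A) and (T) are immediate. Property (C) holds because $S_2\ne\varnothing$ implies $S_1\ne\varnothing$.

**Recursive case.** Given $G_0,\dots,G_n$, put
$$L=L_n,\qquad n_d=R^d\lfloor n/R^d\rfloor\quad(1\le d\le D+1),\qquad\ell=L_{n_{D+1}}.$$
The gadget $G_{n+1}$ consists of $J$ consecutive independent *rounds*, whose weights multiply. A round has $Q+2$ *blocks* $(iL,(i+1)L]$, numbered $0,\dots,Q+1$. Each block is divided into *slots* of length $\ell$. The *success set of a slot* is that of the copy of $G_{n_{D+1}}$ on it.

A seed of level $n+1$ has three independent parts: a coin with heads probability $\ell/(ML)$, a uniform *label* in $[R]$, and a uniform sign. The coin and label of a slot are those at its last time. The *secret* $\xi\in\{\pm1\}$ of the round is the sign at the first time of block $Q+1$.

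A prefix *runs $G_j$* on a block if, during that block, its weight is multiplied by the weights of the copies of $G_j$ that tile the block. Each copy is evaluated on the part of its segment read so far. A prefix is *idle* while its weight stays constant. Every prefix also has a *depth*, initially $0$. A round proceeds as follows.

1. **Sign.** Block $0$ is idle. The parity of its second symbol defines the *sign* $x\in\{\pm1\}$ of the string.

2. **Search phases $d=1,\dots,D$.** In each block of phase $d$, the prefixes of depth $d-1$ are the *candidates*. They run $G_{n_d}$, and all other prefixes run $G_n$.

   The first slot of the phase whose coin is heads is its *test slot*. After that slot, all prefixes are idle for the rest of the block, and the phase ends with the block. A candidate is *promoted* to depth $d$ if its segment on the test slot begins with the slot's label and lies in the slot's success set.

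3. **Freezing.** The block after phase $D$ is idle. A prefix of depth $D$ whose first symbol in this block is $1$ receives depth $D+1$. It is then called *frozen*.

4. **Storage.** In the remaining blocks up to block $Q$, frozen prefixes are idle and all others run $G_n$.

5. **Reward.** Block $Q+1$ is idle, except that its last step multiplies the weight by
$$1+\gamma\,\xi\,x\,\mathbf 1\{\text{frozen}\}.\tag{2}$$

If steps 2 and 3 have not finished by the end of block $Q$, they are abandoned and no prefix is frozen. We define the success set of $G_{n+1}$ in Section C.4.

Let $W_h$ be the weight within a round with factor (2) omitted. Given the prefix at the start of a block, the factor contributed by that block has uniform average $1$ at every time. Thus $W_h$ has average $1$. The second symbol affects neither $W$ nor the depth, so (2) preserves this average. All weights at time $h$ use only seeds with earlier times, as required.

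For fixed seeds, let $P_W$ be the law on a round with density $W_{(Q+2)L}$. Its marginal at a block boundary, or at the end of a test slot, has density $W$ at that time.

**Lemma C.2.** *Let $j_0$ be a multiple of $R^{D+1}$, and let $j_0\le j<j_0+R^{D+1}$. Divide $G_j$ into slots $(a,a+\ell]$ of length $\ell=L_{j_0}$. For all seeds and each prefix of length $a$, the ratios $V_{a+h}/V_a$, $1\le h\le\ell$, have one of two forms:*

- *they are the weights of the copy of $G_{j_0}$ on the slot; or*
- *they equal $1$ for $h<\ell$, and a constant in $[1-\gamma,1+\gamma]$ for $h=\ell$.*

*In both cases, they do not depend on the first symbol of the slot.*

**Proof.** The two forms follow by induction on $j$, the case $j=j_0$ being immediate. For larger $j$, every gadget run by $G_j$ has index in $[j_0,j-1]$ and is interrupted only at slot boundaries. The only other factor is (2), which is determined before its block begins. For the last claim, no weight of $G_{j_0}$ depends on its first symbol. This is clear for $G_0$. At higher levels, block $0$ is idle and the sign uses the second symbol. ∎

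Consequently, under $P_W$ the first symbol of a test slot is uniform given all earlier symbols. The same is true of the first symbol of the freezing block. Hence, for all seeds,
$$P_W(\text{depth}\ge d)\le R^{-d},\qquad P_W(\text{frozen}\mid y)\le R^{-(s+1)},\tag{3}$$
where the second bound applies whenever $s$ test slots and the freezing block lie entirely after $y$.

**Lemma C.3.** *If $G_0,\dots,G_n$ satisfy (A), then so does $G_{n+1}$.*

**Proof.** The sequence $b_n$ is nondecreasing. Since $\lceil(n+1)/R^d\rceil=n_d/R^d+1$, we also have
$$b_{n+1}\ge b_{n_d}+2R^{d-D-2}\qquad(1\le d\le D+1).\tag{4}$$

Let $y$ have length $h<t$. Earlier rounds cancel in the ratio in (A), and later rounds average to $1$. We may therefore work within the round containing step $h+1$.

Put $\rho=\langle W_t\mid y\rangle/W_h(y)$. If $W$ is idle on $y$ at step $h+1$, then $\rho=1$. Otherwise, all later copies and blocks average to $1$, so $\rho$ is a ratio of the form (A) for the copy that $y$ is running. This proves the claim when $t$ precedes the end of the round.

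At the end of the round, the required ratio is $\rho(1+\gamma z)$ for some $z$ with $|z|\le P_W(\text{frozen}\mid y)$. If the round has no freezing block, then $z=0$. Otherwise, one of the following cases applies.

| Status of $y$ at step $h+1$ | Bound on $\rho$ | Bound on $\lvert z\rvert$ |
|---|---|---|
| Idle under $W$ | $\rho=1$ | $1$ |
| Running, and not a candidate | $\rho\in I(b_n)$ | $0$ |
| Candidate in phase $d$, before its test slot | $\rho\in I(b_{n_d})$ | $R^{d-D-2}$ |
| Candidate, in a test slot | $\rho\in I(b_{n_{D+1}})$ | $R^{-1}$ |

The last two bounds on $z$ come from (3). The last bound on $\rho$ comes from Lemma C.2, because the running gadget is stopped at the end of the slot. In the first row the ratio lies in $I(0)$. In the other rows it lies in $I(b_{n+1})$, by (4) and the inequality $|\log(1+v)|\le2|v|$ for $|v|\le1/2$. ∎

### C.3 Inductive Step: The Score of One Round

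Assume that $G_0,\dots,G_n$ satisfy (T) and (C), with $n<k$. We first check that tests are passed reasonably often.

**Lemma C.4.** *In the setting of Lemma C.2 with $j\le n$, choose a slot $(a,a+\ell]$ of $G_j$ uniformly. Draw the seeds, and then draw a prefix from $\mu_{a+\ell}$. The probability $\alpha_j$ that its last segment lies in the slot's success set is at least $1/8$.*

**Proof.** By (T), $\alpha_{j_0}\ge1-\eta$. For $j>j_0$, consider any of the blocks $1,\dots,Q$ in a round of $G_j$. It contains a heads with probability at most $1/M$. It is the freezing block with probability at most $1/M$, since that requires a heads in the previous block. By (3), the prefix at its start is frozen with probability at most $\sigma$.

Outside these events, the prefix runs an uninterrupted $G_{j'}$ with $j_0\le j'<j$. These events and the index $j'$ are independent of the block's lower-level seeds. Therefore
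$$\alpha_j\ge\frac Q{Q+2}\Big(1-\sigma-\frac2M\Big)\min_{j_0\le j'<j}\alpha_{j'}\ge(1-2\sigma)\min_{j_0\le j'<j}\alpha_{j'}.$$
Since $j-j_0<1/\sigma$, we obtain $\alpha_j\ge(1-2\sigma)^{1/\sigma}(1-\eta)=e^{-2}-o(1)\ge1/8$. ∎

**The score.** Call a block *regular* if it is a storage block or a search block without a test. A string is *valid* if, in every regular block, its segment on each copy that it runs lies in that copy's success set.

The *price* $w_i(y)$ is $A_j/A_n$ if block $i$ is regular and $y$ runs $G_j$ there, and is $0$ otherwise. Nonzero prices lie in $[1/2,1]$, because
$$A_{n_{D+1}}/A_n\ge e^{-\lambda/\sigma}\ge1/2.\tag{5}$$

Let $K$ be the number of storage blocks. Define *heights*
$$p_d=2d+1\quad(0\le d<D),\qquad p_D=p_{D+1}=2D.$$
The score of a valid string with sign $x$ and final depth $d$ is
$$\Psi(y)=\frac1{Q+2}\Big(\sum_iw_i(y)+K\,\xi\,x\,p_d\Big).\tag{6}$$
An invalid string has score $-2D$. All scores lie in $[-2D,2D+1]$.

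The next two lemmas show that the target earns a score above $1$, and that a beam must pay for whatever score it earns.

**Lemma C.5.** *Draw the seeds of a round, and draw $y$ from the law given by its final weight, including (2). Then $\mathbb E\Psi(y)\ge1+4\lambda$.*

**Proof.** Factor (2) changes only the conditional law of the second symbol. Validity, prices and depths therefore have the same law as under $P_W$. Moreover,
$$\mathbb E[K\xi xp_d]=2D\gamma\,\mathbb E[K\mathbf 1\{\text{frozen}\}].\tag{7}$$

*Validity.* Condition on the seeds of level $n+1$, and on the seeds and prefix before a regular block. The copies run in that block have fresh seeds, and their segments follow their own laws. By (T) and a union bound, $\mathbb P(y\text{ is invalid})\le L_{n+1}\eta$.

*Prices.* A block contains a heads with probability between $1/(2M)$ and $1/M$, so each phase has expected length at most $2M$ blocks. For all seeds, $y$ is a candidate in phase $d$ with probability at most $R^{1-d}$. Its price in a regular block of that phase is at least $1-\lambda R^d$. At most $D+3$ blocks are not regular. Hence
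$$\mathbb E\sum_iw_i(y)\ge(Q+2)-(D+3)-2DMR\lambda-\mathbb E[K\mathbf 1\{\text{frozen}\}].\tag{8}$$

*Frozen mass.* Condition on which blocks contain a heads. This determines $K$. If $K>0$, then all $D$ tests and the freezing block occur.

Within a test block, each slot is the test slot with conditional probability at least $(1-1/M)\ell/L$. This choice is independent of the earlier blocks and of the lower-level seeds. The label is uniform and independent of both the tested segment and the success set. By Lemma C.4 applied to $G_{n_d}$, each candidate is thus promoted with conditional probability at least $(1-1/M)/(8R)\ge1/(10R)$. The freezing step succeeds with probability $1/R$.

Since $\mathbb EK\ge Q-1-2DM\ge(Q+2)/2$, it follows that
$$\mathbb E[K\mathbf 1\{\text{frozen}\}]\ge10^{-D}\sigma(Q+2)/2.\tag{9}$$

Combining (7)–(9) with the bound on invalid strings gives
$$\mathbb E\Psi\ge1+\frac{(2D\gamma-1)\sigma}{2\cdot10^D}-\frac{2D\lambda}\theta-\frac{D+3}Q-(4D+1)L_{n+1}\eta=1+5\lambda-o(\lambda).\qquad∎$$

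**Lemma C.6.** *Consider any beam on one round. Let $Y$ be the largest score in its last set, or $-2D$ if that set is empty. Put*
$$Z_i=\frac1{A_nL}\sum_{h\in\text{block }i}|S_h|.$$
*Then $\displaystyle\mathbb EY\le\frac1{Q+2}\,\mathbb E\sum_iZ_i+\frac\lambda2$.*

**Proof.** Fix the beam's private randomness. Let $\mathbb E_i$ and $\mathbb P_i$ condition on all seeds with times at most $iL$. These seeds determine whether block $i$ is a search, freezing or storage block.

The *type* of a prefix is its pair (sign, current depth). For $1\le i\le Q+1$, let $T_i$ be the set of types of the members of $S_{iL}$ that are valid so far. It is determined by the same seeds. In a regular block, types do not change, so $T_{i+1}\subseteq T_i$, and the price is a function $w_i(\tau)$ of the type. In other blocks $w_i\equiv0$. Put $\eta'=2(D+2)\eta$, and interpret a maximum over no types as $0$.

*Step 1: Every surviving type is paid for.* For $1\le i\le Q$,
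$$\mathbb E_iZ_i\ge\mathbb E_i\sum_{\tau\in T_{i+1}}w_i(\tau)-\eta'.\tag{10}$$
To see this, condition further on the seeds of level $n+1$. If the block is not regular, there is nothing to prove. Otherwise, restrict the beam to a type $\tau$ and to one of the copies that this type runs. If $\tau\in T_{i+1}$, the restricted beam meets the copy's success set. Apply (C), and sum over the copies and the at most $2(D+2)$ types.

*Step 2: Every available label is paid for.* For a slot $s$, take the beam at the end of $s$, and consider the segments on $s$ that lie in its success set. Let $X_s$ be the number of distinct first symbols among them. Let $\overline X_i$ be the average of $X_s$ over block $i$.

Apply (C) for $G_{n_{D+1}}$ to each slot and each of the $R$ first symbols. This is legitimate whatever the prefixes are running, since (C) holds for every beam. By (5), $\mathbb E_iZ_i\ge\frac12(\mathbb E_i\overline X_i-R\eta)$. Thus
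$$\mathbb E_i\overline X_i\le2\,\mathbb E_iZ_i+1.\tag{11}$$

*Step 3: Passing a test while holding two types is expensive.* For a search block, define the excess cost
$$\Delta_i=\mathbb E_i\Big[Z_i-\max_{\tau\in T_{i+1}}w_i(\tau)\Big]+\eta'.$$
Let $\Delta=\mathbb E\sum_{i\text{ search}}\Delta_i$. Every type in a regular search block has price in $[1/2,1]$. So (10) and (11) give
$$\Delta_i\ge\tfrac12\,\mathbb P_i(\text{block }i\text{ is regular and }|T_{i+1}|\ge2),\qquad\mathbb E_i\overline X_i\le3+2\Delta_i.\tag{12}$$
A search block either begins a phase or follows a regular search block. By the first inequality in (12), the expected number of search blocks with $|T_i|\ge2$ is at most $D+2\Delta$.

Let $\mathcal B$ be the event that, in some search block $i$ with $|T_i|\ge2$, a member of the beam is promoted. A promotion at slot $s$ requires its coin to be heads and its label to be one of the $X_s$ available symbols. That coin and label are independent of the beam up to the end of $s$ and of the slot's success set. Summing over slots, a promotion in block $i$ has $\mathbb P_i$-probability at most $\mathbb E_i\overline X_i/(MR)$. Therefore
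$$\mathbb P(\mathcal B)\le\frac{3(D+2\Delta)+2\Delta}{MR}=\frac{3D+8\Delta}{MR}.$$
By the choice of $Q$ and $\theta$,
$$(2D+1)\,Q\,\mathbb P(\mathcal B)\le D+\Delta.\tag{13}$$

*Step 4: Outside $\mathcal B$, the storage cost covers the reward.* Let $T=T_{Q+1}$, and let $u(T)$ count its unfrozen types. Define
$$g\big((x,d),\xi\big)=\mathbf 1\{d\le D\}+\xi xp_d.$$
The secret $\xi$ is independent of $(T,K,\mathcal B)$. We claim that, outside $\mathcal B$,
$$\mathbb E_\xi\max_{\tau\in T}g(\tau,\xi)\le u(T).\tag{14}$$

Suppose $T$ contains a positive depth. Take a valid prefix of the largest depth in $T$. Let $x$ be its sign, and let $d$ be the minimum of its depth and $D$. This prefix was promoted in the last block $i$ of phase $d$. Outside $\mathcal B$, this forces $T_i=\{(x,d-1)\}$. Hence every type in $T$ has sign $x$ and depth at least $d-1$. In all cases, $T$ is therefore contained in one of
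$$\{\pm1\}\times\{0\},\qquad\{x\}\times\{d-1,d\}\ \ (1\le d<D),\qquad\{x\}\times\{D-1,D,D+1\}.$$

If $|T|\le1$, then (14) is an equality. In the third family, heights differ by at most $1$, so the frozen type never has larger $g$ than an unfrozen one. It can be deleted unless it is alone. It remains to consider two unfrozen types $(x,d)$ and $(x',d')$. In each family $|xp_d-x'p_{d'}|\le2$, so the left side of (14) is $1+\frac12|xp_d-x'p_{d'}|\le2$. This proves the claim.

*Step 5: Summing up.* By (6),
$$(Q+2)Y\le\sum_{i\text{ search}}\max_{\tau\in T_{i+1}}w_i(\tau)+K\max_{\tau\in T}g(\tau,\xi).$$
This also holds when no valid string survives, because $g\ge-2D$.

The first term has expectation at most $\mathbb E\sum_{i\text{ search}}Z_i-\Delta+Q\eta'$. By (13), (14) and $g\le2D+1$, the second has expectation at most $\mathbb E[Ku(T)]+D+\Delta$. For every storage block $i$ we have $T\subseteq T_{i+1}$, so (10) gives
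$$\mathbb E[Ku(T)]\le\mathbb E\sum_{i\text{ storage}}Z_i+Q\eta'.$$
The two occurrences of $\Delta$ cancel, leaving
$$(Q+2)\,\mathbb EY\le\mathbb E\sum_iZ_i+2Q\eta'+D.$$
Finally, $2\eta'+D/Q=o(\lambda)$. ∎

### C.4 Completing the Induction

**Proof of Proposition C.1.** Property (A) for $G_{n+1}$ is Lemma C.3. Define its success set $F$ to consist of the strings whose $J$ round scores have average at least $1+3\lambda$.

For (T), draw the seeds and then a string from $\mu_{L_{n+1}}$. The round scores are independent and have mean at least $1+4\lambda$ by Lemma C.5. By Lemma B.1, the string misses $F$ with probability at most $\exp(-2J\lambda^2/(4D+1)^2)$. This is at most $\eta$, since $J\lambda^2=\Theta(R^{D+4})$.

For (C), fix a beam and its private randomness. Let $\mathcal F_j$ be generated by the seeds of the first $j$ rounds. Let $Y_j$ be the quantity $Y$ of Lemma C.6 for the beam restricted to round $j$, and put
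$$U_j=\frac1{A_n(Q+2)L}\,\mathbb E\Big[\sum_{h\in\text{round }j}|S_h|\,\Big|\,\mathcal F_{j-1}\Big].$$
Lemma C.6 gives $\mathbb E[Y_j\mid\mathcal F_{j-1}]\le U_j+\lambda/2$. By Lemma B.1 with $t=\lambda/2$, outside an event of probability at most $\eta$,
$$\frac1J\sum_jY_j\le\frac1J\sum_jU_j+\lambda.$$
If the beam meets $F$, the left side is at least $1+3\lambda$. Since every $U_j$ is nonnegative,
$$\mathbb E\,\frac1J\sum_jU_j\ge e^\lambda\big(\mathbb P(S_{L_{n+1}}\cap F\ne\varnothing)-\eta\big),$$
where we used $1+2\lambda\ge e^\lambda$. Multiplying by $A_nL_{n+1}$ gives (C). ∎

### C.5 Returning to Bits

**Proof of Theorem 3.1.** The assumption on $C_\infty$ lets us choose $\gamma\in(1/(2D),1)$ and $b\in(0,1]$ with
$$e^b\sqrt{(1+\gamma)/(1-\gamma)}\le C_\infty.$$
Let $R$ be the largest power of two for which $L_k\le H^{\varepsilon/3}$. By (1), $R=\Theta((\log H/\log\log H)^{1/(D+2)})$. Choose $c\le\varepsilon/3$ small enough that $N(H)\le A_k/(6R)$ for all large $H$.

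*The instance.* Put $\Lambda=\lfloor H^{1-\varepsilon}\rfloor$, $r=\log_2R$ and $B=r+\Lambda$. Represent each symbol by $B$ bits: the first $r$ encode it, and the others are ignored. Let $m=\lfloor H/(BL_k)\rfloor$. For large $H$, we have $m\ge H^{\varepsilon/2}$ and $mBL_k\ge H/2$.

Let $(V_h)_{h\le mL_k}$ be the product weights of $m$ consecutive copies of $G_k$. These still satisfy (A), since later copies average to $1$. Set $r^\star=V_{mL_k}$, ignoring leftover bits. For a bit string $z$ of length less than $H$, define
$$\widehat V(z)=\sqrt{1-\gamma^2}\;\langle V_h\mid z\rangle,\qquad h=\min\{\lceil|z|/B\rceil,\,mL_k\},$$
and let $\widehat V=r^\star$ at length $H$. Averaging (A) over any missing bits of symbol $h$ gives
$$V^\star(z)/\widehat V(z)\in I(b)/\sqrt{1-\gamma^2}\subseteq[C_\infty^{-1},C_\infty].$$
Thus the instance is $C_\infty$-accurate for every choice of seeds.

*The beam.* Given a filter, let $S'_h$ be the set of symbol strings encoded by $S_{(h-1)B+r}$. Up to that step, the filter's law depends only on $\widehat V$ at lengths at most $hB$, and hence only on seeds with times less than $h$. Generate the filter's sets successively from their conditional laws, using independent uniform variables. This realizes $(S'_h)$ as a beam.

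Let $\mathcal E$ be the set of outputs whose segments lie in the success sets of at least $0.9m$ copies. By (T) and Lemma B.1,
$$\mathbb E\,\pi^\star(\mathcal E^c)\le e^{-\Omega(m)}.\tag{15}$$

*Part (a).* Suppose that $|S_h|\le N(H)$ always. By (C), conditionally on the earlier copies, the beam meets the success set of any given copy with probability at most $\eta+N(H)/A_k\le1/2$. Lemma B.1 gives $\mathbb E\,\nu(\mathcal E)\le e^{-\Omega(m)}$. Together with (15), this shows that some choice of seeds has
$$\pi^\star(\mathcal E^c)+\nu(\mathcal E)\le e^{-\Omega(m)}\le e^{-H^c}.$$

*Part (b).* If the total variation error is always at most $1/2$, then (15) gives $\mathbb E\,\nu(\mathcal E)\ge1/2-o(1)$. Among copies $2,\dots,m$, the expected number whose success set is met by the beam is then at least $0.4m$. Summing (C) over these copies,
$$\mathbb E\sum_{h=2}^{mL_k}|S'_h|\ge A_kL_k(0.4-\eta)m\ge A_kL_km/3.$$

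For $h\ge2$, consider the $B$ bit positions $j$ with $(h-2)B+r<j\le(h-1)B+r$. The first $h-1$ symbols of every member of $S'_h$ are encoded by a member of $S_j$, so $|S'_h|\le R|S_j|$. These ranges of $j$ are disjoint. Therefore
$$\mathbb E\sum_{j=1}^H|S_j|\ge\frac BR\cdot\frac{A_kL_km}3\ge\frac{HA_k}{6R}\ge H\cdot N(H).$$
Some choice of seeds attains at least this average, which completes the proof. ∎
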